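# Certifying low-dimensional structure using random projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the PCA residuals in the cells of a random projection tree with randomized thresholds certify that data lie on $d$-dimensional surfaces. For any bounded distribution, if the residuals have a small sum along a typical path, then most of the mass lies on one Lipschitz image of $[0,1]^d$, with constants independent of the ambient dimension. If the distribution gives no mass to sets of zero $d$-dimensional volume, the sum is almost surely finite exactly when the distribution is $d$-rectifiable.

## 1 Introduction

Much of high-dimensional statistics rests on the hope that data lie near a low-dimensional surface. The usual evidence is local: one cuts the data into small regions, runs principal component analysis in each, and finds that a few directions explain nearly all the variance.

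Freund, Dasgupta, Kabra and Verma [14], for example, partition images of handwritten digits with a *random projection tree* (RP tree) and watch the unexplained variance fall with depth. Their theorem says that flat cells shrink quickly. Later work shows that data on a manifold give flat cells [1, 8]. The inference drawn from such pictures runs the other way, from flat cells to a surface. Whether variance statistics justify it is left open in [19].

In this paper we prove that inference with no assumption on the data beyond boundedness. We also prove a converse.

### From flat cells to surfaces

Fix $d$. In each cell, take the variance left unexplained by the top $d$ principal directions and divide it by the squared diameter. Add these numbers along the path of a point $x$, and call the sum $J(x)$. The main guarantee, stated formally in the next section, is this.

> Let $S$ be the mean of $\min(1,J)$ over the data and the randomness of the tree. For every $\lambda$, all but an $O_d(S+1/\lambda)$ fraction of the data lie on the image of a single map $[0,1]^d\to\mathbb R^D$ whose Lipschitz constant is at most $\lambda$ times the diameter of the data.

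Neither $D$ nor the number of points appears. A version for noisy data stops the tree at a chosen resolution. Conversely, $S$ is small for well-spread data on a graph of small slope, even with a small fraction of arbitrary outliers.

The random cuts matter. A cell sees nothing beyond its own boundary, and Section 3 gives a distribution for which a $k$-d tree has arbitrarily small $J$ although no Lipschitz curve carries any mass.

We use the two kinds of split in [14], but draw the thresholds at random, as in one of the trees of [8]. Our proofs do not cover the deterministic thresholds of [14]. The surfaces may fold and cross themselves, so this is a different task from testing for a manifold of given reach [13]. We do not optimize the dependence on $d$.

### Local PCA and rectifiability

Sums of local least-squares errors have been studied in analysis since Jones [15]. Azzam and Tolsa [2, 21] characterize rectifiability by such a sum, for measures whose upper density $\limsup_{s\to0}\mu(B(x,s))/s^d$ is positive and finite. Edelen, Naber and Valtorta [11] give quantitative and dimension-free versions under weaker hypotheses.

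These results divide the error in a ball by its $d$-dimensional volume, whereas PCA divides by its mass. At zero density their criterion is uninformative: Lebesgue measure in $\mathbb R^{d+1}$ satisfies it. At infinite density they leave uncovered a set of zero $d$-dimensional volume, which may hold all the mass. Other criteria use transport distances [3] or cones [5] in place of covariances.

For curves, arbitrary measures were treated by Lerman [17] and by Badger and Schul [6]; Badger [4] surveys the open problems for $d\ge2$. Our Theorem 5 and Corollary 6 give a criterion of Lerman's type in every dimension, with no density or doubling hypothesis. To our knowledge they are new for $d\ge 2$, apart from any use of trees.

The proof combines two known ideas. Where the mass spreads in $d$ directions, we flatten it with Reifenberg's averaged projections, whose distortion is quadratic in the error [9]. As in [11, 20], we stop where the mass gathers near a $(d-1)$-plane. There we repack the pieces in the parameter domain, in the spirit of [7, 16]. The new point is that the room gained by repacking pays, on average, for arbitrarily many restarts.

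## 2 The RP tree and its residuals

### 2.1 Cells and splits

Let $\mu$ be a Borel probability measure on $\mathbb R^D$ whose support has finite diameter $\Delta_0$. A finite data set is represented by its empirical measure. For a cell $C$, let $\Delta(C)$ be its diameter, $m(C)$ its mean, and $\Delta_A^2(C)$ the mean squared distance between two independent points of $C$.

Fix a resolution $r\ge0$. The root is the support of $\mu$. A cell with $\Delta(C)\le r$ is a leaf. Every other cell is split by the following rule, using fresh randomness.

**procedure** CHOOSERULE($C$)

- **if** $\Delta^2(C)\le256\,\Delta_A^2(C)$, split *by projection*: draw $v\sim N(0,I_D)$ and $\xi\sim N(0,1)$, and return the rule $v\cdot(x-m(C))\le\xi\Delta(C)$;
- **else** split *by distance*: draw $R$ uniformly from $[\Delta(C)/8,\Delta(C)/4]$, and return the rule $\|x-m(C)\|\le R$.

A child of zero mass is dropped, so a cell can be its own only child. Each child is intersected with the support of its own measure. Only a null set of points is lost in this way. When $r=0$, the tree may be infinite.

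### 2.2 The accumulated residual

**Definition 1** *Let $1\le d\le D$, and let $\sigma_1^2\ge\dots\ge\sigma_D^2$ be the covariance eigenvalues of a cell $C$. Put*
$$\epsilon(C)=\frac{\sigma_{d+1}^2+\dots+\sigma_D^2}{\max(\Delta(C),r)^2},\qquad J(x)=\sum_{C\ni x}\epsilon(C),\qquad S=\mathbb E\int\min(1,J)\,d\mu .$$
*The sum runs over the nodes on the path of $x$, the expectation is over the tree, and $0/0=0$.*

A cell with local covariance dimension $(d,\epsilon)$ in the sense of [14] has $\epsilon(C)\le\epsilon/2$. On cells split by projection, $\epsilon(C)$ is within an absolute factor of the unexplained fraction of the variance.

A *$d$-surface* is a Lipschitz image of $[0,1]^d$. A measure is *$d$-rectifiable* if countably many $d$-surfaces carry all its mass. We write $\mathcal H^d$ for $d$-dimensional Hausdorff measure. When $\mu\ll\mathcal H^d$, rectifiability is the same as being carried by countably many $d$-dimensional $C^1$ manifolds [12, 3.2.29].

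### 2.3 Theoretical guarantees

Throughout, $c_d$ depends only on $d$.

**Theorem 2** *For every such $\mu$, every $r\ge0$ and every $\lambda>0$, there is a $\lambda\Delta_0$-Lipschitz map $f:[0,1]^d\to\mathbb R^D$ with*
$$\mu\{x:\operatorname{dist}(x,f([0,1]^d))>r\}\le c_d\,(S+1/\lambda).$$

In particular, some $k$ codewords quantize the remaining points to within $r+c_d\lambda\Delta_0k^{-1/d}$. For strongly curved data, $S$ is not small at the root. One can then apply the theorem to each cell at a lower level and obtain one chart per cell.

**Theorem 3** *Let $\Gamma$ be the graph of a $\theta$-Lipschitz map, $\theta\le1$, from a $d$-dimensional subspace to its orthogonal complement. Let $\Pi$ be the projection onto that subspace. Suppose that, for some $K\ge1$ and $\rho\ge0$, a Borel set $F$ satisfies*
$$\mu(F)\ge1-\rho,\qquad \int_F\operatorname{dist}(x,\Gamma)^2d\mu\le\rho r^2,$$
$$\mu\{x\in F:\|\Pi x-u\|\le s\}\le K(s/\Delta_0)^d\quad\text{for all }u\text{ and all }s>r.$$
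*Then $S\le c_d(K\theta^2+\rho)$.*

**Theorem 4** *Let $r=0$.*

- *(a) With probability one, the restriction of $\mu$ to $\{J<\infty\}$ is $d$-rectifiable.*
- *(b) If $E$ is a Borel set such that $\mu|_E$ is $d$-rectifiable and $\mu|_E\ll\mathcal H^d$, then with probability one $J<\infty$ at $\mu$-almost every point of $E$.*

*Thus a measure $\mu\ll\mathcal H^d$ is $d$-rectifiable if and only if $J<\infty$ almost surely.*

The tree does not depend on $d$, so one tree also handles the variable dimension pictured in [14]. Suppose $\mu=\sum_{k\ge1}\mu_k$, where $\mu_k$ is $k$-rectifiable and $\mu_k\ll\mathcal H^k$. These measures are mutually singular, and $\mu_k$ vanishes on surfaces of lower dimension. So, almost surely, at $\mu_k$-almost every point the least $d$ with $J<\infty$ is $k$.

The geometric core of Theorem 2 does not involve trees. For a finite measure $\nu$, let
$$\operatorname{res}(A)=\min_L\int_A\operatorname{dist}(x,L)^2d\nu,$$
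where $L$ ranges over affine $d$-planes. This set function is monotone, and superadditive on disjoint sets. Call the numbers $2^i$, $i\in\mathbb Z$, *dyadic*, and define
$$e(s)=s^{-2}\sup_{\mathcal A}\sum_{A\in\mathcal A}\operatorname{res}(A),\qquad \mathcal E_r(\nu)=\sum_{\text{dyadic }s\ge r}e(s).$$
The supremum is over countable disjoint families of Borel sets of diameter at most $s$. We call $\mathcal E_r$ the *energy*.

**Theorem 5** *Let $\nu$ be a finite Borel measure on a subset of $\mathbb R^D$ of diameter at most $1$. For all $r\ge0$ and $\lambda>0$, there is a $\lambda$-Lipschitz map $f:[0,1]^d\to\mathbb R^D$ with*
$$\nu\{x:\operatorname{dist}(x,f([0,1]^d))>r\}\le c_d\big(\mathcal E_r(\nu)+\nu(\mathbb R^D)/\lambda\big).$$

**Corollary 6** *Let $\nu$ be a finite Borel measure on $\mathbb R^D$ with bounded support. For each half-open dyadic cube $Q$ of side $\ell(Q)\le1$, let $3Q$ be its concentric triple and put $\beta(Q)^2=\operatorname{res}(3Q)/(\ell(Q)^2\nu(3Q))$. If $\sum_{Q:\,x\in3Q}\beta(Q)^2<\infty$ for $\nu$-almost every $x$, then $\nu$ is $d$-rectifiable.*

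All proofs are in the supplementary material below.

## 3 Synthetic examples

### 3.1 A distribution that fools the $k$-d tree

Take $d=1$ and $r=0$. Let $u$ be uniform in $[0,1]$, with binary digits $u_k$. For a small $a>0$, let $\mu$ be the law of $(u,g(u))$, where
$$g(u)=a\sum_{k\ge1}(-1)^kk^{-2/3}2^{-k}u_k.$$
A $k$-d tree that splits the widest coordinate at its median produces dyadic intervals in $u$. At depth $k$, the function $g$ varies by at most $a(k+1)^{-2/3}2^{-k}$ in each cell. So this tree has $J\le4a^2$ everywhere.

However, $g$ jumps by at least $ak^{-2/3}2^{-k}$ at odd multiples of $2^{-k}$. Apply the Borel–Cantelli lemma to disjoint blocks of digits. For almost every $u$, infinitely many digits $u_k=1$ are followed by $\lceil\frac56\log_2k\rceil$ zeros. Each such $k$ puts $u$ in a dyadic interval of length at most $k^{-5/6}2^{-k}$ just to the right of a jump. On the adjacent interval to the left, all difference quotients from $u$ have size at least $a(k^{1/6}-2)/2$.

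By the Lebesgue density theorem, $g$ is not Lipschitz on any set of positive measure. Hence $\mu$ gives no mass to any Lipschitz curve. By Theorem 4, the RP tree has $J=\infty$ almost surely.

### 3.2 The loss in Theorem 2 has the right order

Put mass $1-\rho$ uniformly on a face of $[0,1]^{d+1}$, and mass $\rho$ uniformly on the whole cube. With $r=0$, Theorem 3 gives $S\le c_d\rho$, while every $d$-surface misses mass at least $\rho$.

### 3.3 Absolute continuity is needed for the converse

Let $\mu$ be the law of $\sum_ka^ke_{i_k}$, where the $i_k$ are independent and uniform in $\{1,\dots,d+2\}$ and $a>0$ is small. Since $\sum_k((d+2)a)^k<\infty$, it lies on a curve of finite length.

By martingale convergence, most of the mass of any non-null set lies in deep cylinders that the set nearly fills. So every non-null set has infinite energy. By Lemma 8 below, $S$ is then bounded below for the subtree at every cell. The proof of Theorem 4(a), with $U=\mathbb R^D$, gives $J=\infty$ almost surely.

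## Supplementary material

We rescale so that $\Delta_0=1$. Balls are closed, and $X\lesssim Y$ means $X\le c_dY$.

### A. The time spent at one scale

The *scale* of a cell is the dyadic $s$ with $s/2<\max(\Delta(C),r)\le s$. (When $r=0$, a one-point leaf has no scale. It contributes nothing to $J$, and we count it as clean below.) An *entry cell* is the root or a cell of smaller scale than its parent. Its *block* consists of itself and its descendants of the same scale. A path meets at most one block of each scale.

We adapt the covering argument of [8] to data that are only close to a low-dimensional set. Fix $\delta=10^{-4}$. Suppose that an entry cell of scale $s$ is given, before it is split, a Borel *shadow map* $y\mapsto\hat y$ into $\gamma(B(0,s))$, where $\gamma:\mathbb R^d\to\mathbb R^D$ is $2$-Lipschitz. Some points may already be marked, and marks are permanent. Within the block we proceed as follows.

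- On entry, mark each $y$ with $\|y-\hat y\|>\delta s$.
- Call a cell *clean* if marked points make up at most a $\delta$ fraction of its mass.
- When a clean cell is split along $v$, mark each of its points with $|v\cdot(y-\hat y)|>\delta s$.

The maximal unclean cells are disjoint, so for every tree
$$\mu\{x:\text{some cell of }x\text{ is unclean}\}\le\delta^{-1}\mu\{x:x\text{ is ever marked}\}.\tag{1}$$

**Lemma 7** *There is $N=N(d)$ with the following property. Condition on the history up to an entry cell of scale $s$, and let $x$ be any of its points. The expected number of clean cells of the block that contain $x$ is at most $N$. The probability that $x$ receives a mark in the block is $\lesssim\|x-\hat x\|^2/s^2$.*

*Proof.* Cover $\gamma(B(0,s))$ by $N_0\lesssim1$ *patches*, each the image of a ball of radius $\delta s/(100\sqrt d)$. A patch has diameter at most $\delta s$. By the Sudakov–Fernique inequality, the expected oscillation of $y\mapsto v\cdot y$ on a patch is at most $\delta s/25$.

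A patch is *present* in a cell if it contains the shadow of an unmarked point of that cell. An absent patch never returns. Call a split *successful* if each child either has diameter at most $s/2$ or lacks a patch present in the parent. A path has at most $N_0+1$ successful splits in the block. We show that splitting a clean cell succeeds with probability at least an absolute constant $p>0$. Such a cell has $s/2<\Delta\le s$.

For a split by distance, Markov's inequality puts half the mass within $\Delta/16$ of the mean $m$. Choose an unmarked point $y$ there, and a patch containing $\hat y$. All unmarked points with shadows in this patch lie within $3\delta s<\Delta/16$ of $y$, so they go to the inner child. The outer child loses the patch, and the inner child has diameter at most $s/2$.

For a split by projection, $\Delta_A^2\ge\Delta^2/256$, and pairs with a marked member contribute at most $2\delta\Delta^2$ to $\Delta_A^2$. So two unmarked points are at least $\Delta/32$ apart. Their shadows $a,a'$ are at least $s/100$ apart, and lie within $2\Delta$ of $m$. With probability at least $1/2$, all of the following hold:

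- $|v\cdot(a-a')|\ge6\delta s$;
- $|v\cdot(a-m)|\le10\Delta$ and $|v\cdot(a'-m)|\le10\Delta$;
- the oscillation on the patch of $a$, and on that of $a'$, is at most $\delta s$.

Points with shadows in these patches that stay unmarked then project within $2\delta s$ of $v\cdot a$ and $v\cdot a'$, respectively. With constant probability the threshold falls in the gap between these two groups, and each child loses a patch.

The expected count is therefore at most $N=1+(N_0+1)/p$, allowing for one leaf. Each split of a clean cell marks $x$ with conditional probability at most $\|x-\hat x\|^2/(\delta s)^2$. The same quantity bounds the indicator of a mark on entry. ∎

### B. From cells to arbitrary sets

**Lemma 8** *There is a Borel set $E$ with $\mu(E^c)\lesssim S$ and $\mathcal E_r(\mu|_E)\lesssim S$.*

*Proof.* Here $\operatorname{res}$ is taken with respect to $\mu$, so $\operatorname{res}(C)=\mu(C)\epsilon(C)\max(\Delta(C),r)^2$. Call a cell *low* if the sum of $\epsilon$ from the root through that cell is at most $1$. Then
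$$\mathbb E\sum_{C\text{ low}}\mu(C)\epsilon(C)\le S.\tag{2}$$
Run the marking procedure in the block of each low entry cell, taking as shadow map the projection onto that cell's PCA plane. By Lemma 7 and (2), the expected marked mass is $\lesssim S$.

Call a path *good* if all its cells are low and clean. By (1), and since $\Pr(J>1)\le S$, the path of a random point fails to be good with probability $\lesssim S$. Let $E$ be the set of points whose path is good with probability at least $3/4$. Then $\mu(E^c)\lesssim S$.

*Nearby points stay together.* Put $M=128(d+1)N$. For dyadic $s\ge r$, let $\mathcal C_s$ be the disjoint family of low cells that are first on their path to have $\Delta\le Ms$. Take $x_0\in E$ and $x_1,\dots,x_{d+1}\in B(x_0,s)$, ignoring a null set of tuples.

Either kind of split separates points $x,y$ with probability at most $8\|x-y\|/\Delta$. By Lemma 7, the probability that the tuple is separated at a clean cell with $\Delta>Ms$ is at most
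$$\sum_{\text{dyadic }s'>Ms}N(d+1)\frac{16s}{s'}\le\frac14 .$$
By the same lemma, a good path almost surely reaches $\mathcal C_s$. So the whole tuple lies in one cell of $\mathcal C_s$ with probability at least $1/2$.

*Residuals are determined by tuples.* We use the identity behind volume sampling [10]. Let
$$V_k(A)=\int_{A^{k+1}}\|(x_1-x_0)\wedge\dots\wedge(x_k-x_0)\|^2\,d\mu^{k+1}.$$
Let $w_1\ge w_2\ge\cdots$ be the eigenvalues of $\mu(A)$ times the covariance of $A$. Expanding the determinants in an eigenbasis gives $V_k(A)=(k+1)!\,\mu(A)\sum_{|I|=k}\prod_{i\in I}w_i$. We claim that
$$V_d(A)\operatorname{res}(A)\le V_{d+1}(A)\le(d+2)V_d(A)\operatorname{res}(A).\tag{3}$$
The left inequality follows by integrating over $x_{d+1}$ first. The right one holds because $\operatorname{res}(A)=\sum_{i>d}w_i$ and every set of $d+1$ indices contains one larger than $d$.

Now let $A\subset E$ have diameter at most $s$ and $\operatorname{res}(A)>0$, so that $V_d(A)>0$. Using (3) twice, together with $V_d(A\cap C)\le V_d(A)$, we get
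$$\mathbb E\sum_{C\in\mathcal C_s}\operatorname{res}(A\cap C)\ge\frac{\mathbb E\sum_{C\in\mathcal C_s} V_{d+1}(A\cap C)}{(d+2)V_d(A)}\ge\frac{V_{d+1}(A)}{2(d+2)V_d(A)}\ge\frac{\operatorname{res}(A)}{2(d+2)}.$$
Sum over a disjoint family of such sets. By superadditivity, $\mu|_E$ satisfies $e(s)\lesssim s^{-2}\,\mathbb E\sum_{C\in\mathcal C_s}\operatorname{res}(C)$.

A cell belongs to $\mathcal C_s$ only when $s\ge\max(\Delta(C),r)/M$. Summing this geometric series in $s$ and applying (2) finishes the proof. ∎

Theorem 2 follows by applying Theorem 5 to $\mu|_E$.

### C. Building the surface

Suppose first that $r>0$, and let $s_*$ be dyadic with $s_*\le r<2s_*$. We will choose a dyadic $\kappa\le1/8$ depending on $d$, and then $\eta\le1/100$ depending on $\kappa$ and $d$. Constants hidden by $\lesssim$ depend on neither.

A set $A$ is *thin at scale $t$* if all but a $\kappa$ fraction of its $\nu$-mass lies within $\kappa t$ of some affine $(d-1)$-plane. Null sets are thin. For a $d$-plane $L$, let $\pi_L$ be the affine projection onto $L$, and $Q_L$ the linear projection onto its normal space.

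**Lemma 9** *Suppose $A\subset B(x,t)$ is not thin at scale $t$. Suppose the mean squared distance from $A$ to each of two $d$-planes $L,L'$ is at most $\alpha^2t^2$, where $\alpha^2\le\kappa^3/2$. Then*
$$\|Q_L-Q_{L'}\|\le c_\kappa\alpha,\qquad \|\pi_L-\pi_{L'}\|\le c_\kappa\alpha t\quad\text{on }B(x,2t),$$
*where $c_\kappa$ depends only on $\kappa$.*

*Proof.* Let $Y$ be a random point of $A$ minus the mean $m$ of $A$, and let $P=I-Q_L$. Every $(d-1)$-plane has mean squared distance at least $\kappa^3t^2$ from $A$. Apply this to the hyperplanes of $L$ through $\pi_L(m)$. It follows that $\mathbb E(u\cdot Y)^2\ge\kappa^3t^2/2$ for every unit vector $u$ parallel to $L$. Hence
$$\tfrac12\kappa^3t^2\|Q_{L'}P\|^2\le\mathbb E\|Q_{L'}PY\|^2=\mathbb E\|Q_{L'}Y-Q_{L'}Q_LY\|^2\le4\alpha^2t^2.$$
For planes of equal dimension, $\|Q_{L'}P\|=\|Q_L-Q_{L'}\|$. Both planes pass within $\alpha t$ of $m$, which gives the second claim. ∎

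**The flattening procedure.** The input is a Borel set $A$ of diameter at most $s$, where $s>s_*$ is dyadic. Start with $R_s=A$. For $t=s,s/2,\dots,2s_*$, do the following.

1. *Fit.* Choose a maximal set $\mathcal N_t\subset R_t$ with pairwise distances greater than $t$. For $p\in\mathcal N_t$, let $L_p$ be a best $d$-plane for the window $W_p=R_t\cap B(p,32t)$. Discard the points of $W_p$ farther than $\eta t$ from $L_p$.

2. *Stop.* While there is a remaining point $z$ such that the remaining part of $B(z,t)$ is thin at scale $t$, remove that part. Record it as a *stopped set* with center $z$ and radius $t$. The loop ends because the centers are $t$-separated. Let $R_t'$ be what remains.

3. *Compare.* A plane $L_p$ is *near $x$ at level $t$* if $p\in\mathcal N_t\cup\mathcal N_{2t}$ and $\|p-x\|\le20t$. Here $\mathcal N_{2s}$ is empty, and net points of different levels are treated as distinct. For $x\in R'_t$, put
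$$\alpha_t(x)^2=\sum_{L\text{ near }x}\frac{\int_{R_t'\cap B(x,t)}\operatorname{dist}(y,L)^2d\nu}{t^2\,\nu(R_t'\cap B(x,t))}.$$
Discard $x$ if $\sum_{t'\ge t}\alpha_{t'}(x)^2>\eta^2$. What remains is $R_{t/2}$.

Finally, at $t=s_*$, perform step 2 without the thinness requirement, until nothing remains.

Write $A_i\subset B(z_i,s_i)$ for the finitely many stopped sets. By construction, $\|z_i-z_k\|>\max(s_i,s_k)$ for $i\ne k$. If $s_i>s_*$, then $A_i$ is thin at scale $s_i$ and lies within $\eta s_i$ of a $d$-plane.

**Lemma 10** *If $\eta$ is small enough, the following hold.*

- *(a) Each window meets $\lesssim1$ other windows of its level.*
- *(b) The discarded mass is $\lesssim\eta^{-2}\sum_tt^{-2}\sum_{p\in\mathcal N_t}\operatorname{res}(W_p)$.*
- *(c) There is a map $\phi$ from the centers into a ball of radius $2s$ in $\mathbb R^d$ with $\|\phi(z_i)-\phi(z_k)\|\ge\frac12\|z_i-z_k\|$.*

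*Proof.* (a) The net $\mathcal N_s$ is a single point. For $t<s$ and $x\in R_t$, step 1 at level $2t$ puts $R_t\cap B(x,40t)$ within $2\eta t$ of a $d$-plane. So $B(x,40t)$ contains $\lesssim1$ points of $\mathcal N_t$. If two windows meet, their centers are both within $33t$ of a common net point. This proves (a).

(b) Markov's inequality bounds the mass discarded in step 1. For step 3, let $p\in\mathcal N_t\cup\mathcal N_{2t}$. The set $R_t'\cap B(p,20t)$ lies within $2\eta t$ of $L_p$, so it splits into $\lesssim1$ sets of diameter at most $t$. Over each of them, the integral of $1/\nu(R_t'\cap B(x,t))$ is at most $1$. Therefore
$$\int_{R_t'}\alpha_t^2\,d\nu\lesssim t^{-2}\sum_{p\in\mathcal N_t\cup\mathcal N_{2t}}\operatorname{res}(W_p).$$
Sum over $t$ and apply Markov's inequality again.

(c) If some $s_i=s$, there is only one center and nothing to prove. Otherwise, for $y$ within $t$ of $R_t$, define
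$$\sigma_t(y)=\sum_{p\in\mathcal N_t}\psi_p(y)\pi_{L_p}(y),$$
where the weights $\psi_p(y)$ are proportional to $(3t-\|y-p\|)_+$ and sum to $1$. The count in (a) gives
$$\sum_p|\psi_p(y)-\psi_p(y')|\lesssim\|y-y'\|/t.\tag{4}$$

For a center $z$ of radius $s_z$, set $y_t=z$ for $t\le s_z$, and $y_t=\sigma_t(y_{t/2})$ for $t>s_z$. Inductively, each plane used at level $t$ passes within $\eta t$ of $z$, so
$$\|y_t-z\|\le\|y_{t/2}-z\|+\eta t\le2\eta t.\tag{5}$$
Define $\phi(z)=y_s$. These points lie on the single plane of level $s$, which we identify with $\mathbb R^d$. They form a set of diameter at most $2s$.

Take a second center $z'$ with trajectory $y_t'$, and put $u_t=y_t-y_t'$. Let $\ell=\|z-z'\|$, and choose dyadic $t_0$ with $t_0/2<\ell\le t_0$. Both centers survived every level $t\ge t_0$. By (5),
$$\|u_{t_0}\|\ge(1-8\eta)\ell,\qquad\|u_{t_0/2}\|\le4\|u_{t_0}\|.\tag{6}$$

For $t\ge t_0$, put $a_t=c_\kappa\alpha_t(z)$, and let $L^t$ be the plane of a point of $\mathcal N_t$ within $t$ of $z$. The planes used by $\sigma_t$ at $y_{t/2}$ or $y'_{t/2}$ are near $z$ at level $t$. So is $L^t$, and so is $L^{2t}$ when $t<s$. By step 2, the set $R'_t\cap B(z,t)$ is not thin, so Lemma 9 compares any two of these planes.

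Write $\sigma_t=\pi_{L^t}+\sum_p\psi_p(\pi_{L_p}-\pi_{L^t})$. Lemma 9 and (4) then give
$$\operatorname{dist}(y_t,L^t)\le a_tt,\qquad\|Q_{L^t}u_t\|\lesssim a_t\|u_{t/2}\|.\tag{7}$$

Now let $t\ge2t_0$, and assume inductively that $\|u_{t/4}\|\le4\|u_{t/2}\|$. The base case is (6). Abbreviate $y=y_{t/2}$, $y'=y'_{t/2}$, $u=y-y'$ and $b=a_t+a_{t/2}$. Apply (7) at level $t/2$, then compare $L^{t/2}$ with $L^t$, and $L^t$ with $L_p$. For every plane $L_p$ used at $y$ or $y'$, the normal vector $n_p=y-\pi_{L_p}(y)$ satisfies
$$\|n_p\|\lesssim bt,\qquad\text{and also}\qquad\|Q_{L_p}u\|\lesssim b\|u\|.$$
We have the identity
$$u_t=u-\sum_p(\psi_p(y)-\psi_p(y'))\,n_p-\sum_p\psi_p(y')\,Q_{L_p}u.$$
Take its inner product with $u$. Since $n_p\cdot u=n_p\cdot Q_{L_p}u$, both sums contribute $\lesssim b^2\|u\|^2$. Hence
$$\|u_t\|\ge(1-c_db^2)\|u_{t/2}\|.$$
For small $\eta$, this continues the induction. By step 3, $\sum_ta_t^2\le c_\kappa^2\eta^2$. Multiplying the inequalities and using (6) gives $\|u_s\|\ge\ell/2$. ∎

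**Proof of Theorem 5.** A *job* $(A,s,\lambda)$ consists of a nonempty Borel set $A$, a dyadic $s\ge\operatorname{diam}A$, and a budget $\lambda$. It returns a finite subset of $A$ and a non-contracting map of that subset into a ball of radius $\lambda s$ in $\mathbb R^d$. Every point of $A$ is either discarded or within $r$ of the subset.

If $s\le s_*$, return one point. Otherwise, if $\lambda$ is below a constant $\lambda_0\ge48$ chosen later, discard $A$. In the remaining case, run the flattening procedure. Reserve for $A_i$ the ball $B_i$ with center $\frac\lambda4\phi(z_i)$ and radius $\lambda s_i/32$. These balls lie in a ball of radius $\lambda s$, and
$$\operatorname{dist}(B_i,B_k)\ge\tfrac\lambda{16}\|z_i-z_k\|\ge3\|z_i-z_k\|.$$
The right side bounds every distance between $A_i$ and $A_k$. So the stopped sets can be mapped into their balls independently.

If $s_i=s_*$, map $z_i$ to the center of $B_i$. Otherwise $A_i$ is thin, and we divide it into two parts.

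- The *heavy* part lies within $\kappa s_i$ of a $(d-1)$-plane. Partition it into $\lesssim\kappa^{1-d}$ sets of diameter at most $4\kappa s_i$.
- The *light* part has mass at most $\kappa\nu(A_i)$. Since it lies within $\eta s_i$ of a $d$-plane, we can partition it into $\lesssim1$ sets of diameter at most $s_i/2$.

Choose two disjoint cubes of side $\gtrsim\lambda s_i$ in $B_i$, one for each part. Divide each into the coarsest regular grid with at least as many subcubes as that part has sets. Give each set the ball at the center of its own subcube, with radius a quarter of the side.

The light sets get radii $\gtrsim\lambda s_i$, and the heavy sets get radii $\gtrsim\lambda s_i\kappa^{(d-1)/d}$. If $\lambda_0$ is large in terms of $\kappa$ and $d$, these balls are at least $2s_i$ apart, so the sets can again be treated independently. For some $c_1=c_1(d)>0$, we can therefore recurse with

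- scale $s_i/2$ and budget $c_1\lambda$ on light sets;
- scale $4\kappa s_i$ and budget $c_1\kappa^{-1/d}\lambda$ on heavy sets.

Scales at least halve, so the recursion is finite.

*Mass lost to small budgets.* Choose $\kappa$ so that $\kappa+\kappa^{1/d}\le c_1$. This fixes $\eta$ and $\lambda_0$ in terms of $d$. The children $(A',s',\lambda')$ of a job satisfy
$$\sum\frac{\nu(A')}{\lambda'}\le\frac{\kappa+\kappa^{1/d}}{c_1}\cdot\frac{\nu(A)}\lambda\le\frac{\nu(A)}\lambda.$$
So if the initial budget is $\lambda$, the jobs discarded for a budget below $\lambda_0$ have total mass at most $\lambda_0\nu(\mathbb R^D)/\lambda$.

*Mass lost in flattening.* A point stopped at radius $s_i$ next enters a job of scale at most $s_i/2$. So for each $t$, the sets $R_t$ of different jobs are disjoint. By Lemma 10(a), all the windows of level $t$ together split into $\lesssim1$ disjoint families. They have diameter at most $64t$, and $t\ge2s_*>r$. By Lemma 10(b), the total loss is $\lesssim\sum_{t>r}e(64t)\le\mathcal E_r(\nu)$.

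Run the job with $s=1$ and budget $\lambda/2$. The inverse of the resulting map is $1$-Lipschitz. Kirszbraun's theorem says that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant [12, 2.10.43]. Extend the inverse, restrict it to a cube of side $\lambda$, and rescale. This gives $f$.

For $r=0$, take the maps obtained for a sequence $r\downarrow0$. We may assume that each image meets the support of $\nu$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a $\lambda$-Lipschitz map $f$. Since $\mathcal E_r\le\mathcal E_0$, the claimed bound holds outside every neighborhood of the image of $f$. The image is compact, so the bound holds outside the image itself. ∎

**Proof of Corollary 6.** The triples $3Q$ split into $3^D$ families, in each of which any two cubes are nested or disjoint [18]. Let $E$ be the set where the given sum is at most $M$.

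In one family, the cubes that contain a given point and meet $E$ form a chain. Any finitely many of them share a point of $E$, so their values of $\beta^2$ sum to at most $M$. Integrating over the given point,
$$\sum_{Q:\,3Q\cap E\neq\emptyset}\operatorname{res}(3Q)/\ell(Q)^2\le3^DM\,\nu(\mathbb R^D).$$
A set of diameter at most $s$ lies in some $3Q$ with $\ell(Q)=s$. By superadditivity, $\mathcal E_0(\nu|_E)<\infty$.

Partition $E$ into sets of diameter at most a dyadic $s_0$. Their energies sum to at most $e(s_0)+\sum_{s\le s_0}e(s)$, computed for $\nu|_E$, and this tends to zero with $s_0$. Apply Theorem 5 to each set. Then let $\lambda\to\infty$, $s_0\to0$ and $M\to\infty$. ∎

### D. Graphs have small residuals

Let $\Gamma$ be the graph of a $\theta$-Lipschitz map $g$ with $\theta\le1$, and let $\omega=\Pi_\#\mu$. In every block use the shadows $\hat y=\Pi y+g(\Pi y)$. The function $h(y)=\|y-\hat y\|$ is $2$-Lipschitz, and $h(y)\le2\operatorname{dist}(y,\Gamma)$.

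The next proof uses Dorronsoro's square function estimate, which we rederive. It treats the mass off the graph by a maximal function argument, as in [21].

**Lemma 11** *Let $K\ge1$, and let $F'$ be a Borel set such that $\omega(B(\Pi x,s))\le Ks^d$ for all $x\in F'$ and $s>r$. Mark the complement of $F'$ at the start. Then*
$$\mathbb E\sum_{C\text{ clean}}\mu(C)\epsilon(C)\lesssim K\theta^2+\int\min(1,h^2/r^2)\,d\mu .$$
*For $r=0$ the integral means $\mu\{h>0\}$.*

*Proof.* We may assume that $F'$ is nonempty.

*A square function.* By a cutoff, choose a map $\tilde g$ that agrees with $g$ on the support of $\omega$, is constant outside a ball of radius $2$, and has Lipschitz constant $\lesssim\theta$. Let $\chi$ be a smooth even probability density supported in the unit ball of $\mathbb R^d$, and let $\chi_s$ be its dilation by $s$. Define
$$g_s=\tilde g*\chi_s*\chi_s,\qquad b_s(u)=\frac{\|\tilde g(u)-g_s(u)\|}{s}+s\sup_{B(u,s)}\|\nabla^2g_s\|,\qquad G^2=\sum_{\text{dyadic }s}b_s^2 .$$
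Each $b_s$ has Lipschitz constant $\lesssim\theta/s$. The square of the supremum is $\lesssim$ the average of $\|\nabla^2(\tilde g*\chi_s)\|^2$ over $B(u,2s)$. Since $\chi$ is smooth and even,
$$\sum_s\Big(s^{-2}|1-\hat\chi(s\zeta)^2|^2+s^2\|\zeta\|^4|\hat\chi(s\zeta)|^2\Big)\lesssim\|\zeta\|^2 .$$
Plancherel's theorem now gives $\int G^2\lesssim\int\|\nabla\tilde g\|^2\lesssim\theta^2$.

*The residual of a clean cell.* Put $\ell(u)=\max(r,\operatorname{dist}(u,\Pi F'))$. A clean cell $C$ of scale $s$ contains an unmarked point $x$, and this point has $x\in F'$ and $h(x)\le\delta s$. So every $y\in C$ has $h(y)\le3s$ and $\ell(\Pi y)\le s$. By Taylor's theorem, $y$ lies within $h(y)+s\,b_s(\Pi y)$ of the tangent plane to the graph of $g_s$ above $\Pi x$. Hence
$$\mu(C)\epsilon(C)\le8\int_C\big(h(y)^2/s^2+b_s(\Pi y)^2\big)\,d\mu(y).$$
By Lemma 7, the expected sum over clean cells is
$$\lesssim\int\sum_{s\ge\max(r,h/3)}\frac{h^2}{s^2}\,d\mu+\int\sum_{s\ge\ell(u)}b_s(u)^2\,d\omega(u).$$
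The first integrand is $\lesssim\min(1,h^2/r^2)$.

*The second integral.* On $\{\ell=0\}$, the measure $\omega$ has Lebesgue density $\lesssim K$. This set contributes $\lesssim K\int G^2$.

Where $\ell(u)>0$, the Lipschitz bound on $b_s$ gives
$$\sum_{s\ge\ell(u)}b_s(u)^2\lesssim\theta^2+\ell(u)^{-d}\int_{B(u,\ell(u)/2)}G(u')^2\,du'.$$
Integrate against $\omega$ and exchange the integrals. The function $\ell$ is $1$-Lipschitz. So for fixed $u'$, the points $u$ involved have $\ell(u)\ge\frac23\ell(u')$ and lie in $B(u',\ell(u'))$. That ball is contained in $B(\Pi x,3\ell(u'))$ for some $x\in F'$, so its mass is at most $K(3\ell(u'))^d$. The second integral is therefore $\lesssim\theta^2+K\int G^2\lesssim K\theta^2$. ∎

**Proof of Theorem 3.** Let $F'$ be the set of $x\in F$ with $\omega(B(\Pi x,s))\le2Ks^d$ for all $s>r$. Each $x\in F\setminus F'$ has a ball $B(\Pi x,s)$, with $s>r$, above which $F^c$ has mass more than $Ks^d$. By Vitali's covering lemma, some disjoint balls of this kind, with radii $s_i$, have fivefold enlargements that cover $\Pi(F\setminus F')$. Thus
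$$\mu(F\setminus F')\le\sum_iK(5s_i)^d\le5^d\rho.$$

Mark the complement of $F'$. By Lemma 7, the expected mass marked later is $\lesssim\sum_{s\ge r}s^{-2}\int_Fh^2d\mu\lesssim\rho$; it is zero when $r=0$. By (1), a random path meets an unclean cell with probability $\lesssim\rho$. On all other paths, $J$ is a sum over clean cells. Lemma 11 gives $S\lesssim K\theta^2+\rho$. ∎

### E. Proof of Theorem 4

Draw $x\sim\mu$, and let $C_0,C_1,\dots$ be its path, repeating the leaf if there is one. Let $\mathcal F_t$ be generated by the random choices and branches that lead to $C_t$. Given $\mathcal F_t$, the point $x$ has law $\mu(\cdot\mid C_t)$, and the subtree is an RP tree for this law.

(a) Choose a countable union of $d$-surfaces of maximal $\mu$-measure, and let $U$ be its complement. Every $d$-surface meets $U$ in a null set. Apply Theorem 2 inside $C_t$ and let $\lambda\to\infty$:
$$\Pr(x\in U\mid\mathcal F_t)\le c_d\,\mathbb E\Big[\min\Big(1,\sum_{k\ge t}\epsilon(C_k)\Big)\,\Big|\,\mathcal F_t\Big].$$
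Integrate over an event $B\in\mathcal F_{t_0}$ and let $t\to\infty$. By dominated convergence,
$$\Pr(B,\ x\in U)\le c_d\Pr(B,\ J=\infty).$$
By the monotone class theorem, this holds for every $B\in\mathcal F_\infty$. Taking $B=\{J<\infty\}$ gives $\Pr(J<\infty,\ x\in U)=0$. Fubini's theorem proves (a).

(b) Apply Lemma 7 in dimension $D$, with $\hat y=y$ and no marks. It shows that $\Delta(C_t)\to0$ almost surely, so $x$ is $\mathcal F_\infty$-measurable. By martingale convergence, for every Borel set $F'$ we have $\mu(F'\mid C_t)\to1$ almost surely on $\{x\in F'\}$.

Up to an $\mathcal H^d$-null set, a $d$-surface is covered by countably many $C^1$ manifolds [12, 3.2.29], and hence by countably many $1$-Lipschitz graphs. Fix one such graph $\Gamma$, and let
$$F_K=\{x\in\Gamma:\omega(B(\Pi x,s))\le Ks^d\text{ for all }s>0\}.$$
The maximal function of a finite measure is finite Lebesgue-almost everywhere. So the sets $F_K$, $K=1,2,\dots$, cover $\mathcal H^d$-almost all of $\Gamma$.

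Apply Lemma 11 with $F'=F_K$. Points of $F_K$ equal their shadows and are never marked. So the cells with $\mu(F_K\mid C)\ge1-\delta$ are clean, and the sum of $\epsilon$ over them is almost surely finite along the path of $x$. For $x\in F_K$, almost surely all but finitely many cells of the path are of this kind. Thus $J<\infty$ almost surely on each $F_K$. Since $\mu|_E\ll\mathcal H^d$, countably many of these sets cover $\mu$-almost all of $E$. ∎
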